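# POMDP Planning in Time Polylogarithmic in the Horizon

Claude

*Autonomous unpublished manuscript*

## Abstract

Planners that discretize the belief space of a POMDP need time and memory polynomial in the effective horizon $H=1/(1-\gamma)$, even with two states. Fully observed models can be solved in time polynomial in $\log H$. We obtain this dependence under partial observation. For any fixed number of states $S$, our planner competes, up to normalized error $\epsilon$, with every policy whose Bayes filter forgets its past within $J$ moves of the hidden state. It runs in time polynomial in the input length, $J$, $1/\epsilon$ and $\log H$. This gives $\epsilon$-optimal policies in polynomial time for all two-state POMDPs, and for observable, mixing and slowly changing POMDPs. Rounding beliefs to a grid cannot achieve this. Our planner instead conserves moments of the distribution of beliefs, and converts the result into a policy by Gaussian smoothing. We also prove, without complexity assumptions, that time $(\log H)^{\Omega(S)}$ is necessary for observable POMDPs at constant accuracy.

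## 1 Introduction

An agent that cannot see the state of its environment must act on a belief, a probability distribution over states. A standard way to plan in such a Partially Observable Markov Decision Process (POMDP) is to replace each belief by a nearby point of a finite set. Each replacement loses a little, and the loss recurs for about $H=1/(1-\gamma)$ steps. The set must therefore grow polynomially with $H$.

We ask whether this cost belongs to the planning problem or to the method. We show that $H$ can be replaced by a quantity $J$ that measures how far the hidden state can move before the filter forgets where it started. This quantity is never much larger than $H$. It stays bounded for many natural models, even when the sensors are so weak that learning the state takes most of the horizon.

### 1.1 Related work

Hsu et al. (2007) and Zhang et al. (2012) measure planning complexity by covering numbers of the belief space. Grover and Dimitrakakis (2021), our starting point, use covers that coarsen with depth and give an explicit memory bound of the form $(H/\epsilon)^{O(S)}$.

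Forgetting has been exploited through finite windows (Kara and Yüksel, 2022). For the $\lambda$-observable POMDPs of Even-Dar et al. (2007), Golowich et al. (2022) plan in time $H(|A||O|)^{O(\log(SH/\epsilon)/\lambda^4)}$. That bound is far better than ours in $S$, but polynomial in $H$.

Undiscounted values cannot be approximated in general (Madani et al., 2003). Approximation algorithms exist for revealing models (Asadi et al., 2026), multi-environment models (Bordais and Raskin, 2026) and posterior-deterministic models (Fijalkow et al., 2026). We know of no earlier published planner that is polynomial in $\log H$ on observable POMDPs with a fixed number of states.

Several of our tools have earlier sources. Conserving finitely many moments of an occupation measure is the dual of approximate linear programming (de Farias and Van Roy, 2003; Lasserre et al., 2008). Our smoothing is a primal form of Krylov's (2000) shaking of coefficients. Forgetting as convergence to rank one goes back to Kaijser (1975). Lemma 3 is a local-time argument in the spirit of Tanaka's formula, and Steinberger (2013) proves an analogous polylogarithmic sensitivity bound for branching programs. The lower bound uses rare-event tests (Freivalds, 1981; Condon and Lipton, 1989) and the time-hierarchy method of Adachi et al. (1984).

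**Contributions:**

1. We give a planner for arbitrary POMDPs that competes with all forgetful policies in time polylogarithmic in $H$.
2. We show that all policies are forgetful in four classes of models, where the planner is therefore $\epsilon$-optimal.
3. We prove unconditionally that the exponent of $\log H$ must grow at least linearly in $S$.

**Organization.** Section 2 defines the model and forgetting. Section 3 states the results and proves the main lemmas. Section 4 gives the planner, and Section 5 the hard instances.

## 2 Setting

### 2.1 Model Definition

**Definition 1 (POMDP).** A POMDP $P$ has states $\{1,\dots,S\}$, finite sets $A$ of actions and $O$ of observations, an initial belief $b_0$ and a discount $\gamma<1$. In state $s$, action $a$ earns $r_a(s)\in[0,1]$, moves to $s'$ with probability $T_a(s,s')$, and shows $o$ with probability $Z_a(o\mid s')$.

All data are rational and written in binary. We denote their total length by $|P|$, so $\log H=O(|P|)$. Policies may be randomized and are defined on all finite histories. Values are normalized:
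$$V^\pi=(1-\gamma)\,\mathbb E^\pi\sum_{t\ge0}\gamma^t r_{a_t}(s_t),\qquad V^*=\sup_\pi V^\pi .$$
An error $\epsilon$ is thus an error in reward per step.

We use an equivalent description. After each choice of action the process *terminates* with probability $1-\gamma$. It then *wins* with probability $r_a(s)$ and otherwise *loses*. The value $V^\pi$ is the probability of winning.

### 2.2 Equations

Put $M_{a,o}(s,s')=T_a(s,s')Z_a(o\mid s')$. The Bayes filter sends $b$ to $bM_{a,o}/\|bM_{a,o}\|$. Throughout, $\|\cdot\|$ is the sum of absolute entries, and a dot in place of an index means summation over it.

For a nonnegative matrix $M$, let $F(M)$ be the square root of the sum of the absolute values of its $2\times2$ minors. Also let
$$\bar M(s,s')=\frac{M(s,\cdot)M(\cdot,s')}{\|M\|},\qquad \operatorname{dev}(M)=\|M-\bar M\|.$$
Both $F$ and dev are homogeneous of degree one and vanish at rank one, and dev is 4-Lipschitz. Moreover,
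$$F(MM')\le F(M)F(M'),\qquad F(M)\le\|M\|,\qquad \operatorname{dev}(M)\le4F(M),\qquad F(M)^2\le2\|M\|\operatorname{dev}(M).\tag{1}$$
The first inequality is Cauchy–Binet, and the second follows by expanding $\|M\|^2$. For the third, each entry of $\|M\|(M-\bar M)$ is a sum of signed minors, and each minor occurs four times in total. For the fourth, subtract the minors of $\bar M$, which vanish.

### 2.3 Forgetting

**Definition 2 (Mobility).** The mobility of action $a$ is
$$p_a=\min_\sigma\max_s\,\bigl(1-T_a(s,\sigma s)\bigr),$$
where $\sigma$ ranges over permutations. Let $\sigma_a$ be a minimizer.

We add a public coin to the process: each step that does not terminate produces a *tick* with probability $p_a$. Ticks carry no information about the state, and the agent can simulate them. They measure time by how much the hidden state can move.

Let a policy continue from some history until a given number of further ticks. For each continuation $h$ that gets that far, let $M_h(s,s')$ be the probability of $h$ and final state $s'$ when the continuation starts in $s$. This is a scalar multiple of a product of matrices $M_{a,o}$.

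**Definition 3 (Forgetful policy).** For an integer $J\ge1$, a policy is *$J$-forgetful* if, after every history, its next $J$ ticks satisfy $\sum_hF(M_h)\le1/2$.

The *observability* $\lambda_a$ of an action is the largest $\lambda$ such that $\sum_o|\sum_sw(s)Z_a(o\mid s)|\ge\lambda\|w\|$ whenever $\sum_sw(s)=0$.

## 3 Analysis

We cut time into windows of $O(J\log(H/\epsilon))$ ticks. A window may last exponentially many steps, but the hidden state makes few unpredictable moves in it. Within a window we relax the Bayes filter, requiring only that polynomial moments of the belief be conserved in each cell of a geometric grid. Smoothing turns any relaxed solution into a real policy, at a small relative error *per unpredictable move*.

Between windows we round the belief. There can be about $H$ windows, but a convex potential shows that relative errors are amplified only by a polylogarithmic factor.

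### 3.1 Main Result

**Theorem 1.** *Fix $S$. There is a deterministic algorithm that, given a POMDP $P$ with $S$ states, an integer $J\ge1$ and $\epsilon>0$, outputs a number $\hat V$ and a randomized policy $\hat\pi$ such that*
$$V^{\hat\pi}\ge\hat V-\epsilon/2,\qquad \hat V\ge V^\pi-\epsilon/2\quad\text{for every $J$-forgetful policy }\pi .$$
*Its running time, and the memory and time per step of $\hat\pi$, are polynomial in $|P|$, $J$ and $1/\epsilon$, with degree $O(S^4)$.*

If some optimal policy is $J$-forgetful, then $\hat\pi$ is $\epsilon$-optimal and $|\hat V-V^*|\le\epsilon/2$.

**Lemma 1.** *Every policy is $J$-forgetful in each of the following cases.*

- *(a) $S=2$ and $J\ge2$.*
- *(b) $p_a\le\rho\lambda_a^2$ for all $a$, and $J\ge256S^6\rho$.*
- *(c) All entries of each $T_a$ are at least $\kappa p_a$, where $\kappa>0$, and $J\ge\ln(16S^2)/\ln(1+\kappa)$.*
- *(d) $J\ge(1+H\max_ap_a)\ln(2S)$.*

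Case (a) makes no assumption on the dynamics. Case (b) covers $\lambda$-observable POMDPs with $\rho=\lambda^{-2}$, and allows arbitrarily weak sensors when the state is correspondingly slow. Case (d) applies to every POMDP. In particular, $J$ is constant for arbitrary sensors when the state changes at rate $O(1/H)$.

No belief grid can give Theorem 1, by the argument of Hellman and Cover (1970). Take a hidden bit that never changes, an unobserved reward for guessing it, and signals that are correct with probability $1/2+10/\sqrt H$. Majority voting has value above $0.9$. For an $N$-state controller, the Markov chain tree theorem shows that its discounted occupancies under the two bits differ by a factor $e^{O(N/\sqrt H)}$. Constant accuracy therefore needs $N=\Omega(\sqrt H)$, although $J=1$ suffices here.

**Theorem 2.** *There is $c>0$ such that, for every sufficiently large $S$, no deterministic algorithm approximates $V^*$ within $1/3$ in time $O(|P|^{cS})$ on all POMDPs with at most $S$ states. This holds even when every $\lambda_a\ge S^{-2}$ and $|P|\le(\log H)^4$.*

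### 3.2 Proofs

**Proof of Lemma 1.** (a) Here $F=|\det|^{1/2}$ and $|\det T_a|\le1-p_a$. By Cauchy–Schwarz, $\sum_oF(M_{a,o})\le1-p_a/2$. Give each tick the weight $3/2$. A step then multiplies the weighted sum by at most $(1-p_a/2)(1+p_a/2)\le1$. Hence $\sum_hF(M_h)\le(2/3)^J$.

For (b) and (c), note that $\sum_h\|M_h\|\le S$. By (1) and Cauchy–Schwarz, it suffices to show $\sum_h\operatorname{dev}(M_h)\le1/(8S)$.

(b) Start from a uniform state $s_0$ and fix $s$. Given the history, define the zero-sum vector
$$w(s')=\Pr(s_0=s,\ \text{current state}=s')-\Pr(s_0=s)\Pr(\text{current state}=s').$$
Let $w_t$ be its value just before the observation of step $t$. Let $w_{\rm end}$ be its value at the $J$th tick, or zero if that tick never occurs. Sums over $t$ run over the non-terminating steps up to that tick.

The martingale $\Pr(s_0=s\mid\text{history})$ has conditional mean absolute increment at least $\lambda_{a_t}\|w_t\|$. Therefore $\mathbb E\sum_t\lambda_{a_t}^2\|w_t\|^2\le1$.

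Consider a continuation from step $t$ with matrix $M$ and final belief $b$. Its probability times $w_{\rm end}$ equals $w_tM-(w_tM\mathbf 1)b$. So the conditional mean of $\|w_{\rm end}\|$ is at most $2\|w_t\|$. Apply this at each of the $J$ ticks, and use Cauchy–Schwarz with $\mathbb E\sum_tp_{a_t}\le J$:
$$J\,\mathbb E\|w_{\rm end}\|\le2\,\mathbb E\sum_tp_{a_t}\|w_t\|\le2\sqrt{J\rho}.$$
Finally, $\sum_h\operatorname{dev}(M_h)=S\sum_s\mathbb E\|w_{\rm end}\|\le2S^2\sqrt{\rho/J}$.

(c) Given $h$, the hidden states form a Markov chain with kernels $T_a(s,s')f(s')/(T_af)(s)$, for suitable $f\ge0$. Such a kernel dominates $\kappa p_af(s')/\|f\|$. Coupling gives $\operatorname{dev}(M_h)\le2\|M_h\|\prod_t(1-\kappa p_{a_t})$. Weighting each tick by $1+\kappa$, as in (a), bounds the sum by $2S(1+\kappa)^{-J}$.

(d) With $p=\max_ap_a$, the next tick precedes termination with probability at most $pH/(1+pH)$. Hence $\sum_hF(M_h)\le\sum_h\|M_h\|\le Se^{-J/(1+pH)}$. ∎

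**Parameters.** From now on, $C$ and the constants in $O(\cdot)$ depend only on $S$. The integer $C_0$ is a large constant chosen after them. We may assume that $1/\epsilon$ is an integer. Put
$$L=\lceil\log_2(H/\epsilon)\rceil+C_0,\qquad \xi=2^{-L},\qquad\beta=\xi^3,\qquad K=2JL,\qquad k=4K,$$
$$\delta=\frac{\epsilon}{C_0L^{S+1}},\qquad\zeta=\frac\delta K,\qquad\eta=\frac{\zeta}{4K}.$$
A *window* lasts until its $K$th tick or until termination.

For nonnegative arrays or measures, write $x\approx y$ if $|x-y|\le C\delta y+\mathrm{err}$ with $\|\mathrm{err}\|\le C\xi$. This relation is symmetric and transitive if $C$ is allowed to grow, which happens a bounded number of times. It is preserved by summing out an index and by applying a common stochastic kernel. Sums over histories include integration over a policy's private randomness.

**Nodes.** Given a belief $b$, round each $\max(b(s),\xi)$ up to a power of $1+\delta$ and normalize. The result $v$ is the *node* of $b$. It satisfies
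$$|b(s)-v(s)|\le\delta v(s)+2S\xi.\tag{2}$$
There are $N=O(L/\delta)^S$ nodes $v_g$. Let $g_0$ be the node of $b_0$. An *outcome* is a node, "win" or "lose".

**The lifted window.** To treat all starting states at once, we run a window on pairs (label, state). The state starts uniform and the label records it. At the start and after each observation, the pair is redrawn uniformly with probability $\beta$. On $S\times S$ matrices, redrawing is the linear map
$$\operatorname{mix}(x)=(1-\beta)x+\beta\|x\|\mathbf 1/S^2,$$
where $\mathbf 1$ is the all-ones array. The initial law is $x_0=\operatorname{mix}(I/S)$.

For a history $h$, let $x_h$ be the matrix of joint probabilities of $h$ and the current pair. Some redrawing occurs with probability at most $\beta(H+1)$. So the lifted and original windows can be coupled, and over completed histories
$$\sum_h\|x_h-M_h/S\|=O(\xi^2).\tag{3}$$

An *atom* is a triple $(x,i,a)$ of a positive matrix with entries at least $\beta\|x\|/S^2$, a tick count $0\le i<K$ called its level, and an action. Its *children* are the nonzero matrices
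$$x^{o,\tau}=\gamma\,p_a^\tau(1-p_a)^{1-\tau}\operatorname{mix}(xM_{a,o}),\qquad o\in O,\ \tau\in\{0,1\},$$
placed at level $i+\tau$.

A child $y$ at level $K$ is assigned an outcome. Let $g$ be the node of its normalized column sums. The outcome is $g$ if
$$|y(s,s')-y(s,\cdot)v_g(s')|\le\delta\,y(s,\cdot)v_g(s')+3S\xi\|y\|\quad\text{for all }s,s',\tag{4}$$
and "lose" otherwise. By (2), condition (4) holds whenever $\operatorname{dev}(y)\le\xi\|y\|$.

A list of atoms has an output array $\operatorname{out}(s,\omega)$, indexed by labels and outcomes. Each atom adds $(1-\gamma)xr_a$ to the column "win" and $(1-\gamma)x(1-r_a)$ to the column "lose". Each child at level $K$ adds its row sums to the column of its outcome.

**Flows.** Partition the possible directions $\bar x=x/\|x\|$ into boxes $x^\circ_q\le\bar x_q<(1+\eta/2)x^\circ_q$. Here $q$ ranges over pairs, and each $x^\circ_q$ is a power of $1+\eta/2$. There are $O(L/\eta)^{S^2}$ boxes. A *basic test* is a function
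$$f(x)=\|x\|\;\mathbb 1[\bar x\in\text{box}]\;\prod_q\Big(\frac{\bar x_q-x^\circ_q}{\eta x^\circ_q}\Big)^{d_q},\qquad\sum_qd_q\le k .$$
For a list of atoms, the *imbalance* of $f$ at level $i<K$ is
$$\sum_{\text{atoms at level }i}f(x)-\sum_{\text{children at level }i}f(y)-\mathbb 1[i=0]f(x_0).$$

**Definition 4 (Flow).** A *flow* is a countable list of atoms of finite total mass whose absolute imbalances, summed over levels and basic tests, are at most $2^{-k}$. It is *exact* if they all vanish.

The children of a flow need not be among its atoms. Only their moments must agree.

The mass and the row sums of $x$ are combinations of basic tests with coefficients in $[0,1]$. Balancing the mass shows that a flow has total mass at most $2H$. Balancing a row sum then gives
$$|\operatorname{out}(s,\cdot)-1/S|\le2\beta H+2^{-k}\le\xi/(2S).$$
Define the *matrix of the flow* by $u(s,\omega)=(1-\xi)S\operatorname{out}(s,\omega)$ for $\omega\ne\text{lose}$, and give the rest of each row to "lose". Then $u$ is stochastic, $u(s,\text{lose})\ge\xi/2$, and $u\approx S\operatorname{out}$.

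We let a policy for one window *announce* a node $g(h)$ at the last tick, or *give up* at any time. Giving up counts as the outcome "lose". Such a policy *realizes* $u$ if two conditions hold in the original POMDP:

- **(R1)** Its matrix of outcome probabilities, indexed by starting state, is $\approx u$.
- **(R2)** $M_h(s,s')\approx M_h(s,\cdot)\,v_{g(h)}(s')$, as arrays over $s$, $s'$ and the histories that announce a node.

**Lemma 2 (Flows and policies).**

- *(a) Every continuation of a $J$-forgetful policy can be given announcements so that it realizes the matrix of an exact flow, and gives up with probability $O(\xi)$ from each state.*
- *(b) The matrix of every finite flow is realized by an explicit randomized policy.*

*Proof.* (a) Take an atom $(\pi(a\mid h)x_h,i,a)$ for each action $a$ and each unfinished history $h$ with $i$ ticks, omitting zero matrices. By homogeneity of the tests, this is an exact flow. At the last tick, report the outcome assigned to $x_h$.

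The lifted window then has outcome law out. Coupling gives (R1), and (3) and (4) give (R2). By (1), $\sum_hF(M_h)\le2^{-2L}=\xi^2$. By (1) and (3), $\sum_h\operatorname{dev}(x_h)=O(\xi^2)$. Markov's inequality shows that (4) fails with probability $O(\xi)$.

(b) Let the atoms be $(x_j,i_j,a_j)$, $j\ge1$. Let $z$ be an $S\times S$ array of independent $N(0,\eta^2)$ variables, and write $xe^z$ for the entrywise product. Define $z^a(s,\sigma_as')=z(s,s')$, which has the same law as $z$.

The policy stores a direction $\bar y$ and the tick count $i$. It begins by drawing $z$ and taking the direction of $x_0e^z$. It then repeats the following steps.

1. Give the pairs $(j,z)$ with $i_j=i$ the density $\|x_je^z\|$ relative to the Gaussian law. Draw $(j,z)$ conditionally on $x_je^z$ having direction $\bar y$. Explicitly, $z=\log\bar y-\log x_j+t\mathbf 1$, where $(j,t)$ has density proportional to $\exp(t-\|z\|_2^2/2\eta^2)$.
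2. Play $a=a_j$. On seeing $(o,\tau)$, replace $\bar y$ by the direction of $x_j^{o,\tau}e^{z^a}$.
3. At the $K$th tick, report the outcome assigned to $x_j^{o,\tau}$.

The policy gives up if its level has no atom, or if a drawn $z$ has $\|z\|_\infty>\zeta$. Since $\zeta=4K\eta$, the Gaussian law satisfies
$$\mathbb E\big[e^{\|z\|_\infty};\ \|z\|_\infty>\zeta\big]=O(2^{-k}).\tag{5}$$

*Reweighting.* Run this policy in the lifted window and attach a weight $\Omega$ to each run. Initially $\Omega=e^{z(q_0)}$, where $q_0$ is the first pair. Each non-terminating step from $q$ to $q'$ multiplies $\Omega$ by $e^{z^a(q')-z(q)}$. Put
$$y_h(q)=\mathbb E[\Omega;\ h,\ \text{current pair}=q].$$
By induction, $y_h$ has the stored direction. Indeed, if $y_h$ is proportional to $x_je^z$, then the factor $e^{-z(q)}$ leaves $x_j$, the step produces $x_j^{o,\tau}$, and the factor $e^{z^a(q')}$ gives the new direction.

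The multiplier equals one on a step $(s,s')\to(s,\sigma_as')$. Call every other step a *jump*, and let $\mathcal N$ count the jumps. A jump changes $\log\Omega$ by at most $2\zeta\le\log(5/4)$. It has conditional probability at most $p_a+\beta$ and is independent of the tick. Since
$$\Big(1+\frac{p_a+\beta}2\Big)\Big(1-\frac{p_a}2\Big)\le1+\beta,$$
the mean of $(3/2)^{\text{jumps}}2^{-\text{ticks}}$ over surviving runs grows by a factor at most $\gamma(1+\beta)$ per step. From any initial law, therefore,
$$\sum_{t\ge0}\mathbb E\big[(3/2)^{\mathcal N_t};\ \text{the window has at least $t$ non-terminating steps}\big]\le2^{K+1}H.\tag{6}$$
If $\mathcal N\le10K$, then $|\log\Omega|\le21\delta$. By (6), the other runs contribute
$$\mathbb E[1+\Omega;\ \mathcal N>10K]\le3(5/6)^{10K}\,2^{K+1}H=O(\xi).$$
Giving up at the initial draw is negligible by (5). Hence
$$\text{weighted law of runs}\ \approx\ \text{true law of runs}.\tag{7}$$

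*Conservation.* Let $\rho_t$ be the measure on (direction, level) that gives mass $\|y_h\|$ to each unfinished history of length $t$. Then $\rho_{t+1}=\rho_t\mathsf T$ for a positive kernel $\mathsf T$. By (6), $\sum_t\|\mathsf T^t\|\le2^{K+1}H$ in the operator norm for total variation.

The *smoothing* of a matrix $x$ is the measure that puts mass $\|xe^z\|$ on the direction of $xe^z$, averaged over $z$. Let $\nu$ be the sum of the smoothed atoms. Step 1 is exactly the conditional law under $\nu$. So $\nu\mathsf T$ is the sum of the smoothed children below level $K$, and $\rho_0$ is the smoothing of $x_0$, both truncated to $\|z\|_\infty\le\zeta$. We claim that
$$d=\nu-\nu\mathsf T-\rho_0\quad\text{satisfies}\quad\|d\|=O(H2^{-k}).\tag{8}$$

Let $f$ be measurable with $|f|\le1$, and extend it homogeneously from directions to matrices. By (5), $d(f)$ is within $O(H2^{-k})$ of the sum over levels of the imbalances of
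$$\tilde f(x)=\mathbb Ef(xe^z)=\int f(e^w)\,\varphi(w-\log x)\,dw,$$
where $\varphi$ is the density of $z$. For complex $\ell$,
$$|\varphi(w-\ell)|=\varphi(w-\operatorname{Re}\ell)\exp(\|\operatorname{Im}\ell\|_2^2/2\eta^2).$$
On the polydisc $|x_q-x^\circ_q|\le\eta x^\circ_q$ we have $|\operatorname{Im}\log x_q|\le2\eta$. So $\tilde f$ is holomorphic and $O(1)$ there.

The box lies in the polydisc of half that radius. By Cauchy's estimates, the Taylor polynomial of degree $k$ has error $O(2^{-k})$ on the box, and its coefficients in the basic tests are $O(1)$. Definition 4 and the mass bound $2H$ now give (8).

*Conclusion.* We have $\sum_t\rho_t=\nu-d\sum_t\mathsf T^t$, so
$$\Big\|\sum_t\rho_t-\nu\Big\|=O(H^22^{K-k})=O(\xi).$$
Apply one more weighted step, which has norm at most $5/4$, and record (label, outcome) for the runs that end. Starting from $\sum_t\rho_t$, this gives the weighted outcome law. Starting from $\nu$, it gives out multiplied by $\mathbb E[e^{z_q};\|z\|_\infty\le\zeta]$, plus a mass $O(\xi)$ of truncated runs. With (7) and the coupling, this proves (R1).

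If $h$ announces $g$, then $y_h$ is within a factor $e^{\pm\zeta}$ of a multiple of a child satisfying (4). Hence $y_h(s,s')\approx y_h(s,\cdot)v_{g(h)}(s')$. Now (7) and (3) give (R2). ∎

**The model between windows.** A nonempty set $\mathcal U$ of flow matrices defines a fully observed decision process on the nodes. At node $g$, one chooses $u\in\mathcal U$ and draws an outcome from $v_gu$. Its value $c=c^{\mathcal U}$ solves
$$c_{\rm win}=1,\qquad c_{\rm lose}=0,\qquad c_g=\sup_{u\in\mathcal U}v_g\,u\,c .$$
The solution is unique because each step loses with probability at least $\xi/2$.

The next lemma bounds the sensitivity of this process to relative errors. It is essential that the bound does not depend on the number of nodes.

**Lemma 3 (Stability).** *There is $D=O(L^{S+1})$ with the following property. For every $\mathcal U$ and $0<\delta'\le1/(32D)$, there are functions $\phi_\pm$ with $|\phi_\pm(y)-y|\le32\delta'D$ on $[0,1]$. For every node $g$, every $u\in\mathcal U$ and every distribution $Q$ with $|Q-v_gu|\le\delta'v_gu+\mathrm{err}$, they satisfy*
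$$\mathbb E_{\omega\sim Q}\,\phi_-(c_\omega)\le\phi_-(c_g)+2\|\mathrm{err}\|+\xi .$$
*If $u$ is optimal at $g$, they also satisfy*
$$\mathbb E_{\omega\sim Q}\,\phi_+(c_\omega)\ge\phi_+(c_g)-2\|\mathrm{err}\|-\xi .$$

*Proof.* Group the nodes by the vector $(\lfloor\log_2v_g(s)\rfloor)_s$. There are at most $(L+3)^S$ groups. Let $m_j$ be the least value of $c$ in group $j$. Define
$$\Lambda(y)=\sum_j\int_{m_j}^y\int_{m_j}^t\frac{dt'\,dt}{|t'-m_j|+\xi},\qquad\phi_\pm(y)=y\pm32\delta'\Lambda(y).$$
The function $\Lambda$ is convex. On $[0,1]$, both $|\Lambda|$ and $|\Lambda'|$ are at most $D=(L+3)^S\ln(1+1/\xi)$. Hence $0\le\phi_\pm'\le2$ there.

Let $Y=c_\omega$ with $\omega\sim v_gu$, and put $\Delta=\mathbb E|Y-c_g|$. Let $g'$ attain the least value $m$ in the group of $g$. The matrix $u$ is also available at $g'$, and $v_{g'}\le2v_g$. Therefore
$$m\ge v_{g'}uc=c_g+v_{g'}u(c-c_g\mathbf 1)\ge c_g-2\Delta.\tag{9}$$
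Thus the value can fluctuate little only near one of the levels $m_j$, where $\Lambda$ is strongly curved.

Put $r=c_g-m+\xi$, so that $r\le2\Delta+\xi$ by (9). Within distance $r$ of $c_g$ we have $\Lambda''\ge1/(2r)$. So the nonnegative function
$$B(y)=\Lambda(y)-\Lambda(c_g)-\Lambda'(c_g)(y-c_g)$$
has $|B'(y)|\ge1/8$ when $|y-c_g|\ge r/4$. It follows that
$$\mathbb EB(Y)\ge\frac{\Delta-r/4}{8}\ge\frac\Delta{16}-\frac\xi{32}.$$
Now
$$\mathbb E\phi_\pm(Y)-\phi_\pm(c_g)=\phi_\pm'(c_g)(\mathbb EY-c_g)\pm32\delta'\,\mathbb EB(Y).$$
The first term is nonpositive, and zero if $u$ is optimal. Also $32\delta'\mathbb EB(Y)\ge2\delta'\Delta-\xi$. Replacing $v_gu$ by $Q$ changes the left side by at most $2\delta'\Delta+2\|\mathrm{err}\|$. Both claims follow. ∎

Let $\mathcal U_0$ be the set of matrices of exact flows.

**Lemma 4 (Transfer).**

- *(a) Every $J$-forgetful policy has value at most $c^{\mathcal U_0}_{g_0}+\epsilon/4$.*
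- *(b) Let $\mathcal U$ come from finitely many finite flows. Consider the policy that starts at $g_0$, realizes in each window a matrix optimal at its current node, and then moves to the announced node. Its value is at least $c^{\mathcal U}_{g_0}-\epsilon/4$.*

*Proof.* In both cases, Lemma 2 shows that each window, given the past, realizes a matrix $u$ of the relevant set.

Let $b_n$ be the true belief at the start of window $n$, and $g_n$ the current node. Write $|b_n-v_{g_n}|\le C\delta v_{g_n}+\mathrm{err}_n$ with $\mathrm{err}_n\ge0$ minimal, and set $\mathrm{err}_n=0$ if the window does not occur. By (2), $\|\mathrm{err}_0\|=O(\xi)$. Averaging (R2) over $s\sim b_n$ shows that $\|\mathrm{err}_{n+1}\|$ has conditional mean $O(\xi)$.

By (R1), the conditional law $Q$ of the next outcome satisfies the hypothesis of Lemma 3, with $\delta'=O(\delta)$ and $\|\mathrm{err}\|=O(\|\mathrm{err}_n\|+\xi)$. Sum the inequalities of Lemma 3 over windows, using $\phi_-$ for (a) and $\phi_+$ for (b). The expected number of windows is at most $H$, so the additive terms total $O(H\xi)$. Replacing $\phi_\pm$ by the identity at both ends costs $O(\delta D)$.

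In (a), giving up has total probability $O(H\xi)$. In (b), treating it as a loss can only underestimate the value. Finally, $O(H\xi+\delta D)\le\epsilon/4$ when $C_0$ is large. ∎

## 4 Moment Flow Planner

It remains to find a few flows that do nearly as well as $\mathcal U_0$. For a threshold $t$, we seek a number $m_g\ge0$ and a list of atoms $\mu_g$ for each node $g$. The list $\mu_g$ must have zero imbalance when $x_0$ is replaced by $m_gx_0$. In addition,
$$m_{g'}=\mathbb 1[g'=g_0]+(1-\xi)S\sum_{g,s}v_g(s)\operatorname{out}_{\mu_g}(s,g')\quad\text{for all }g',\tag{10}$$
$$t\le(1-\xi)S\sum_{g,s}v_g(s)\operatorname{out}_{\mu_g}(s,\text{win}).\tag{11}$$
This is a linear system with polynomially many rows. It has a column for each $m_g$, a slack column for (11), and a column for each pair of a node and an atom of mass one.

> **Algorithm 1 (Moment Flow Planner).** Put $\chi=2^{-k}/N$.
>
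> 1. For $t=0,\epsilon/8,2\epsilon/8,\dots,1$, try to solve the system with total error at most $\chi^2$. Keep the solution for the largest successful $t$.
> 2. Let $\mathcal U$ consist of the matrices $u_g$ of the flows $\mu_g/m_g$ with $m_g\ge\chi$.
> 3. Compute $c^{\mathcal U}$ by linear programming. Return $\hat V=c^{\mathcal U}_{g_0}$ and the policy of Lemma 4(b).

**Lemma 5.** *Step 1 can be carried out in polynomial time, and it succeeds whenever $t=0$ or $t<c^{\mathcal U_0}_{g_0}$.*

*Proof.* For such $t$, choose a stationary policy of the node process with value at least $t$. Let $m_g$ be its expected number of visits to $g$, and let $\mu_g$ be $m_g$ times the exact flow it uses there. This solves the system with total coefficient mass at most $8H/\xi$.

Let $\mathcal B$ consist of zero and the columns multiplied by $8H/\xi$. The right-hand side $y$ then lies in the closed convex hull of $\mathcal B$.

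*Optimizing over $\mathcal B$.* We can maximize a linear function over $\mathcal B$ to exponentially small error in polynomial time. Fix the node, level and action. The column is then a function of the $S^2$ entries of $x$. The boxes of $x$ and its children, the nodes of the children, and condition (4) are decided by polynomially many linear inequalities.

Since the dimension is fixed, their arrangement has polynomially many faces. On each face, the objective is a rational function of polynomial degree. Whether it exceeds a threshold can be decided in polynomial time. If it does, it does so on a relatively open set, where a rational point can be found in polynomial time. These are the standard fixed-dimension algorithms for semialgebraic sets (Basu et al., 2006). Binary search gives a near-maximizer.

*Finding the columns.* Run the ellipsoid method (Grötschel et al., 1988) to search for $w$ with $\|w\|_\infty\le1$ and
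$$w\cdot(y-x)\ge\chi^2/2\quad\text{for all }x\in\mathcal B.$$
For every $w$ we have $\sup_{\mathcal B}w\cdot x\ge w\cdot y$, so the optimization above always returns a violated constraint.

If some $w$ satisfied all the returned constraints with margin $\chi^2$, a cube of side $2^{-\mathrm{poly}}$ would satisfy them with margin $\chi^2/2$. After polynomially many iterations, the volume bound excludes this. By duality, $y$ is within $\ell_1$ distance $\chi^2$ of the convex hull of the returned points. An ordinary linear program finds the combination. ∎

**Proof of Theorem 1.** Each list kept in Step 2 has total imbalance at most $\chi\le2^{-k}$, so it is a flow. By (10), the node $g_0$ is kept. Each discarded list has total output at most $m_g+\chi^2\le2\chi$.

Let $c=c^{\mathcal U}$. Multiply (10) by $c_{g'}$, sum over $g'$, and add (11):
$$t+\sum_gm_gc_g\le c_{g_0}+\sum_{g\text{ kept}}m_g\,v_gu_gc+O(N\chi)\le c_{g_0}+\sum_gm_gc_g+O(2^{-k}).$$
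By Lemma 5, $t\ge c^{\mathcal U_0}_{g_0}-\epsilon/8$. Hence $\hat V\ge c^{\mathcal U_0}_{g_0}-\epsilon/4$, and Lemma 4(a) gives $\hat V\ge V^\pi-\epsilon/2$. Lemma 4(b) gives a policy of value at least $\hat V-\epsilon/4$.

That policy can be run in finite precision. Its only real-valued memory is $\log\bar y$, up to an additive constant. Each update permutes these coordinates and adds a vector, so rounding errors accumulate additively. The coordinates stay in a box of side $O(L)$. On that box, the Gaussian mixture sampled in the proof of Lemma 2(b) is Lipschitz in total variation, with a polynomial constant. Polynomially many digits therefore couple the implemented and ideal policies for $\lceil HL\rceil$ steps, except with probability $\xi$. This costs at most $\xi+e^{-L}\le\epsilon/4$.

The system has $(J/\epsilon)^{O(S^2)}L^{O(S^3)}$ rows. Each arrangement has $(|P|J/\epsilon)^{O(S^2)}$ hyperplanes in dimension $S^2$. The total time is therefore polynomial of degree $O(S^4)$. ∎

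## 5 Hard Instances

Notation in this section is local. We use the following theorem of Goldwasser et al. (2015): *every language in $\mathsf P$ has a public-coin interactive proof with perfect completeness and soundness error $1/2$, whose verifier uses polynomial time and logarithmic space.*

**Proof of Theorem 2.** By the time hierarchy theorem, for each $d$ some language is decidable in time $O(n^{2d})$ but not $O(n^d)$. Apply the cited theorem to the acceptance problem for Turing machines with a unary time bound, and pad the input. Our language then has a verifier with $O(d\log n)$ bits of memory and time $n^{O(d)}$, where the implied constants are absolute.

*Registers.* Store the verifier's configuration in registers $0,\dots,R$, where $R=O(d)$. Each takes values in $\{1,\dots,m-1\}$, where $m=n^2$. Register 0 holds the control state, the head positions and a pointer to another register. The others hold blocks of the work tape.

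After a slowdown by $O(R)$, we may assume that each step reads and rewrites register 0 and one other register, taken in cyclic order. A step uses either a bit from the prover or a fresh public coin, but not both. A single value of register 0 signals acceptance. Let $T=n^{O(d)}$ exceed both $R$ and the running time, and put $\theta=1/(1000T)$.

*States and observations.* The states are main, win, lose and two *traps* $(i,+)$, $(i,-)$ for each register. Each is paired with a fair coin that is redrawn at every step, so $S=4R+10$. Win and lose are absorbing, and the reward is 1 in win and 0 elsewhere.

The agent sees the coin and sees when win or lose is entered. It also receives a report, which is the true state with probability $S^{-2}$ and uniform otherwise. Thus $\lambda_a\ge S^{-2}$.

*Actions.* We use two operations.

- To *write* $x$ into register $i$, move from main to $(i,+)$ with probability $\theta^{2x}$, and to $(i,-)$ with probability $\theta^{2(m-x)}$.
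- To *check* a claim $y$ about register $i$, move to lose with probability $\theta^{2(m-y)}$ from $(i,+)$, and with probability $\theta^{2y}$ from $(i,-)$. Otherwise these two traps return to main.

An ordinary action consists of a non-halting claim for register 0, a claim for the register it points to, and a prover bit. It checks both claims, then writes the values that the verifier would compute from them.

One further action, *finish*, checks the claim that register 0 signals acceptance and returns all traps to main. It then wins with probability $\theta^{2m-1}$, and otherwise writes the initial configuration. The process starts just after such a write. Set $H=\theta^{-2m}$. Call the period up to and including the next finish a *round*.

*Cost of a false claim.* Until the first false claim of a round, every register was written within the last $R$ steps. Each report changes the odds between two non-absorbing states by a factor at most $1+2/S$. By induction, the posterior odds of each trap against main are within a factor 3 of the probability with which it was written, and main has posterior at least $3/4$.

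A truthful step therefore loses with probability at most $12\theta^{2m}$. The first false claim loses with probability at least $\theta^{2m-2}/4$, through $(i,+)$ if it is too large and through $(i,-)$ if it is too small.

*The gap.* If the input is in the language, follow the honest prover. Each round wins with probability at least $\theta^{2m-1}/2$ and loses with probability at most $0.012\,\theta^{2m-1}$. The expected absorption time is at most $H/500$. Hence $V^*\ge0.9$.

If the input is not in the language, soundness shows that a round reaches a truthful finish with probability at most $1/2$. Otherwise it loses or makes a false claim, since no truthful action exists after rejection. Each round therefore loses with probability at least $\theta^{2m-2}/8$ and wins with probability at most $\theta^{2m-1}$. Hence $V^*\le8\theta<0.1$.

There are $O(n^4)$ actions, and for fixed $d$ every number has $O(n^2\log n)$ bits. So $|P|\le n^7\le(\log H)^4$ for large $n$, and $P$ can be built in polynomial time of degree independent of $d$. Since $S=O(d)$, a running time $O(|P|^{cS})$ with small enough $c$ would decide the language in time $O(n^d)$ for all large $d$. This is a contradiction. ∎

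## 6 Conclusion

For a fixed number of states, the cost of planning is bounded by a polynomial in the input length, the accuracy and the number of hidden moves that the filter remembers. The horizon enters only through its logarithm, even on models where every belief grid has size polynomial in $H$. For observable POMDPs, the optimal exponent of $\log H$ lies between $\Omega(S)$ and $O(S^4)$. The planner is a theoretical one, and we have not optimized or implemented it.

We have not shown that *every* POMDP with a fixed number of states can be solved in time polylogarithmic in $H$. When some hidden variables move quickly while others are remembered for the whole horizon, $J$ can be of order $H$. Extending the result to these models remains open.
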